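# Sparse Feature Selection Makes Fitted Q-Iteration Oscillate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case performance of fitted Q-iteration (FQI) in sparse linear Markov decision processes. Let $H$ be the effective horizon, $s$ the sparsity, $\kappa$ the restricted minimum eigenvalue and $N$ the sample size. Hao et al. (2021) bounded the loss of Lasso FQI by $\tilde O(H^{7/2}s/(\kappa\sqrt N))$. We first show that their algorithm attains this bound. We then prove that no regression routine with near-minimax prediction error improves the exponent $7/2$. Reusing the data lowers the exponent only to $3$, and adding soft target updates lowers it only to $5/2$. These bounds are tight in $H,s,\kappa$ and $N$ up to logarithms, and they survive iterate averaging and adaptive tuning. In contrast, FQI with reused data has exponent at most $2$ when the relevant features are given. Selecting features inside FQI therefore multiplies its sample complexity by $\tilde\Omega(H^2)$, whereas in regression the price of selection is logarithmic.

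## 1 Introduction

Fitted Q-iteration reduces batch reinforcement learning to a sequence of regression problems. If only $s$ of $d$ features are relevant, it is natural to solve each problem by sparse regression. Not knowing the support costs a single regression a factor $\log d$ in sample size, and one may hope that the same holds for FQI.

Hao, Duan, Lattimore, Szepesvári and Wang (2021) introduced sparse linear MDPs to study this approach. With $H=1/(1-\gamma)$, they proved an upper bound for Lasso FQI and a minimax lower bound, respectively

$$
\tilde O\Big(\frac{H^{7/2}s}{\kappa\sqrt N}\Big)\qquad\text{and}\qquad \Omega\Big(H^{3/2}\sqrt{\frac{s}{\kappa N}}\Big).
$$

They attributed the factor $\sqrt{s/\kappa}$ between these bounds to the Lasso. We ask how much of the whole gap can be removed by a sharper analysis or by a better regression routine. A sharper analysis removes nothing, and a better routine removes only $1/\sqrt\kappa$.

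### 1.1 Contributions

First, we construct a two-action MDP on which Lasso FQI attains its upper bound with high probability (Theorem 1).

Second, and mainly, we prove a lower bound for *every* accurate regression routine, with no restriction on its running time (Theorem 2). The MDP is exactly sparse and linear, but some relevant features cannot be detected from any single regression target. Omitting them keeps the iterates oscillating forever. The bound holds even if, at each iteration, an observer who knows the MDP sends the routine $\tilde\Omega(s)$ bits of advice.

Third, we give matching upper bounds and show that knowing the support removes the effect (Theorem 3). The table lists the results up to logarithms, in the parameter ranges of Section 4.

| Regression step | Data | Update | Worst-case loss |
|---|---|---|---|
| Lasso, tuned as in Hao et al. | split | hard | $H^{7/2}s/(\kappa\sqrt N)$ |
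| Best accurate routine | split | hard | $H^{7/2}s/\sqrt{\kappa N}$ |
| Best accurate routine | reused | hard | $H^{3}s/\sqrt{\kappa N}$ |
| Best accurate routine | reused | best soft update | $H^{5/2}s/\sqrt{\kappa N}$ |
| Least squares on the true support | reused | hard | at most $H^{2}s/\sqrt{\kappa N}$ |

### 1.2 Related work

**Error propagation.** Approximate value iteration with errors of size $\epsilon$ has greedy loss $O(H^2\epsilon)$. Scherrer and Lesner (2012), adapting an example of Bertsekas and Tsitsiklis (1996), showed that adversarial errors attain this bound. They also showed that nonstationary policies reduce the loss to $O(H\epsilon)$. We borrow the costly self-loop of that example. Tsitsiklis and Van Roy (1996) showed that fitted value iteration can diverge without Bellman completeness. Soft target updates (Lillicrap et al., 2016) are Krasnosel'skii–Mann iterations, and our upper bound for them rests on Bravo et al. (2019).

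The closest work is Xi and Xie (2026). They construct a Bellman-complete class on which a sampling fluctuation drives exact empirical risk minimization into a cycle, so that the last greedy policy loses order $H^3/\sqrt N$. The exponent $3$ for that algorithm and class is theirs. Their theorem leaves open whether the effect occurs for a standard function class, and whether another estimator would avoid it. We show that for sparse linear functions it is forced on every accurate estimator, with probability exponentially close to one and with the sharp dependence on $s$ and $\kappa$. We also cover data splitting, averaging and arbitrary step sizes.

**Sparse learning in RL.** Besides Hao et al. (2021), Tran et al. (2026) analyze sparse value iteration. For finite horizons and minimum eigenvalue $\kappa$, they obtain $\tilde O(H^3s/(\kappa\sqrt N))$. We know of no earlier lower bound for FQI in these models beyond the minimax bound above.

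**Sparse linear regression.** Pathak and Ma (2024) showed that the Lasso is suboptimal for designs with small singular values. Our Lasso analysis uses the primal–dual witness method (Wainwright, 2009). Our information bound reveals part of the support and changes measure on the rest, a standard device in support recovery (Scarlett and Cevher, 2017).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. For a distribution $\mu$, $\mu(Y)$ is the mean of $Y$ under $\mu$. The map $\Pi$ clips to $[0,H]$. The letters $c,C$ denote sufficiently small and sufficiently large positive absolute constants.

### 2.1 Problem definition

Consider a finite MDP with kernel $P$, known reward $r\in[0,1]$ and discount factor $\gamma$. Let $v^\pi$ be the value function of a policy $\pi$, and $v^*$ the optimal value function. The features $\phi(x,a)\in\mathbb R^d$ satisfy $\|\phi\|_\infty\le1$. For $w\in\mathbb R^d$, put

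$$
Q_w=r+\gamma\phi^\top w,\qquad V_w(x)=\max_aQ_w(x,a),\qquad \mathrm{Loss}(w)=\|v^*-v^{\pi_w}\|_\infty,
$$

where $\pi_w$ is greedy for $Q_w$. All our bounds hold for every way of breaking ties.

### 2.2 Sparse linear Markov decision process

**Assumption 1 (Sparse kernel).** There are a set $\mathcal K\subseteq[d]$ with $|\mathcal K|\le s$ and functions $\psi_k$ such that $P(x'|x,a)=\sum_{k\in\mathcal K}\phi_k(x,a)\psi_k(x')$.

For a function $Y$ on states, let $w^Y$ be supported on $\mathcal K$ with $w^Y_k=\sum_{x'}\psi_k(x')Y(x')$. Then $PY=\phi^\top w^Y$, so every regression problem below is well specified and $s$-sparse.

**Assumption 2 (Data).** The data are $N$ i.i.d. transitions $(x_i,a_i,x_i')$, and $\Sigma=\mathbb E[\phi(x_i,a_i)\phi(x_i,a_i)^\top]$ satisfies

$$
C_{\min}(\Sigma,s):=\min\Big\{\frac{v^\top\Sigma v}{\|v_S\|_2^2}:\ |S|\le s,\ v\ne0,\ \|v_{S^c}\|_1\le3\|v_S\|_1\Big\}=\kappa>0 .
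$$

This is the setting of Hao et al. with episodes of length one. An *instance* is an MDP, a feature map and a data distribution satisfying both assumptions. We assume $d\ge2s$ throughout.

## 3 Fitted Q-Iteration with an Arbitrary Regression Routine

A *regression routine* is a measurable, possibly randomized, map from $n$ feature–response pairs to $\mathbb R^d$. Fix routines $\mathcal R_1,\dots,\mathcal R_J$ and batches $I_1,\dots,I_J\subseteq[N]$ of size $n$. The batches may overlap, and each routine's random seed is drawn once. Let $[w]$ denote $w$ rounded to the nearest point of $\Delta\mathbb Z^d$, with $[w]=w$ when $\Delta=0$.

> **Algorithm 1 (FQI).** Set $w_0=0$. For $t=1,\dots,T$:
> 1. Choose an index $j_t\in[J]$ and a step size $\alpha_t\in(0,1]$.
> 2. Form the target $Y_{t-1}=\Pi V_{[w_{t-1}]}$.
> 3. Fit $\hat w_t=\mathcal R_{j_t}\big((\phi(x_i,a_i),Y_{t-1}(x_i'))_{i\in I_{j_t}}\big)$.
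> 4. Set $w_t=(1-\alpha_t)w_{t-1}+\alpha_t\hat w_t$.

Put $\tau_t=\alpha_1+\dots+\alpha_t$. An *output* is any convex combination of iterates $w_t$ with $\tau_t\ge H$, that is, iterates computed after one effective horizon.

The choices of $j_t$, $\alpha_t$, $T$ and the output are unrestricted. They may depend on all the data and on the true MDP. This covers cross-validation, iterate averaging, and routines that carry $\log_2J$ bits of memory between iterations. Data splitting is the case $J=T$, $n=N/T$, and data reuse is the case $n=N$.

We treat two kinds of update together by setting

$$
D=1\ \text{ for hard updates }(\alpha_t\equiv1),\qquad D=\sqrt H\ \text{ for soft updates (arbitrary }\alpha_t).
$$

**Definition 1 (Accuracy).** For $A\ge1$, a run is *$A$-accurate* if, for every $t\le T$,

$$
\|\hat w_t-w^{Y_{t-1}}\|_\Sigma\le A\cdot H\sqrt{s\log(d/s)/n}.
$$

Thus each fit is within a factor $A$ of the minimax prediction rate for responses in $[0,H]$.

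## 4 Performance Bounds for Sparse Fitted Q-Iteration

Proofs are given in the appendix.

### 4.1 Lower bound for the Lasso

Here each routine minimizes $\frac1n\sum_i(y_i-\phi_i^\top w)^2+\lambda\|w\|_1$, and $\Delta=0$.

**Theorem 1 (Lasso FQI).** Let $H\ge C$, $\kappa\le1/8$, $s\ge CD$ and $0<\lambda\le\kappa/(sH)$. There is an instance with two actions such that, if $n\ge Cs^2\log(dJ/\delta)/\kappa$, then with probability at least $1-\delta$ every output $w$ satisfies

$$
\mathrm{Loss}(w)\ge c\,\frac{H^2}{D}\cdot\frac{s\lambda}{\kappa}.
$$

Algorithm 3 of Hao et al. uses hard updates, $T\asymp H\log(NH)$ folds and $\lambda=H\sqrt{T\log(2d/\delta)/N}$. For these choices, Theorem 1 gives

$$
\mathrm{Loss}(w_T)\ge c\,\frac s\kappa\sqrt{\frac{H^7\log(d/\delta)\log(NH)}{N}} .
$$

When $T\le d$, this equals the explicit upper bound in their appendix up to an absolute constant. The condition on $\lambda$ says, up to a constant, that their bound is below the trivial value $H$. For $T\le d$ it also implies the condition on $n$.

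### 4.2 Lower bound for every accurate routine

From now on $\Delta=(dN)^{-2}$. We assume finite precision because the digits of an exact real weight could carry unlimited memory between iterations.

**Theorem 2 (Arbitrary routines).** Let $H\ge C$, $\kappa\le1/8$, $A\ge1$ and $d\ge CA^{16}s$. Suppose that

$$
\epsilon:=Hs\sqrt{\frac{\log(d/s)}{\kappa n}}\le\frac1H,\qquad \log J+D\log(dN)\le\frac{c\,s\log(d/s)}{A^2}. \tag{1}
$$

For any routines and batches, there is an instance with two actions on which the following holds with probability at least $1-\exp(-cs\log(d/s)/A^2)$. Every output $w$ of every $A$-accurate run satisfies

$$
\mathrm{Loss}(w)\ge\frac{cH^2\epsilon}{D}=c\,\frac{H^3s}{D}\sqrt{\frac{\log(d/s)}{\kappa n}} .
$$

With data splitting we have $n\le N/H$, so the horizon exponent is $7/2$. With data reuse it is $3$ for hard updates and $5/2$ for soft updates.

For hard updates, the first condition in (1) says that the classical bound $H^2\epsilon$ is nontrivial. If $A$ is constant, $N$ and $J$ are polynomial in $d$, and $s\le\sqrt d$, the second condition reduces to $s\ge C'D$ for a constant $C'$.

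**Remark 1 (Why the iterates oscillate).** The MDP contains a deterministic cycle. In the linear representation of its transitions, two terms cancel exactly. One term comes from features that every accurate routine fits. The other is spread over order $s$ features, whose coefficients in every target lie below the detection threshold. The fitted model keeps only the first term. That term acts as relay feedback, a classical way of sustaining an oscillation (Åström and Hägglund, 1984). Errors of order $\epsilon$ then maintain a wave of amplitude $H\epsilon$ on the cycle, and the wave makes a costly self-loop look attractive.

**Remark 2 (The signal in the kernel is strong).** The effect of the omitted features on the logged transitions does not shrink with $n$. They can be identified from $O(s^2\log(d)/\kappa)$ raw transitions, using the correlations in Step 1 of Appendix C. This information is lost when each next state is replaced by its scalar target.

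### 4.3 Matching upper bounds

Best subset selection minimizes the empirical squared error over $s$-sparse vectors.

**Theorem 3 (Upper bounds).** Put $\Lambda=\log(dNH/\delta)$ and $\theta=Cs\Lambda/\sqrt{\kappa n}$. Suppose that $\theta\le1/(2H)$, $J\le N$ and $T\ge CH\Lambda$. On any instance, with probability at least $1-\delta$, each of the following runs is $O(\Lambda)$-accurate and obeys the stated bound.

- (a) Best subset selection with $\alpha_t\equiv1$ has $\mathrm{Loss}(w_T)=O(H^3\theta)$.
- (b) Best subset selection with $\alpha_t\equiv1/2$ has $\mathrm{Loss}(w_T)=O(H^{5/2}\theta)$.
- (c) Least squares on $\mathcal K$, with one reused batch and $\alpha_t\equiv1$, has $\mathrm{Loss}(w_T)=O(H^2\theta)$.

Parts (a) and (b) show that accurate runs exist and that Theorem 2 is tight up to logarithms. Part (c) identifies feature selection as the cause of the larger exponents.

**Remark 3 (Advice).** Naming the support takes at most $s\log_2(ed/s)$ bits, and by part (c) this removes a factor $H$. By Theorem 2, a message of order $s\log(d/s)/A^2$ bits at every iteration, with a small enough constant, does not. The amount of advice needed is thus determined up to logarithms.

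## 5 Conclusion

The bound of Hao et al. is exact for their algorithm. Its dependence on $\kappa$ is due to the Lasso, while its dependence on $s$ and $H$ is shared by every accurate regression routine.

Our lower bounds concern FQI with a stationary greedy output, where the routine sees only logged features and responses. They are not minimax bounds over all learners. In particular, they do not apply to nonstationary outputs, or to methods that select features from raw transitions, as the group Lasso evaluation method of Hao et al. does. It remains open which exponents hold for long episodes, and for soft updates when $s\ll\sqrt H$.

# Appendix

- Appendix A constructs the hard instances.
- Appendix B shows that fits which omit the hidden features produce a bad policy.
- Appendices C, D and E prove Theorems 1, 2 and 3.

## A Constructing the MDP instances

### A.1 Parameters and states

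Let $\iota>0$ be a small absolute constant, fixed in Appendix B. The constants $c,C$ of the theorems are chosen after $\iota$.

Let $m$ be the smallest integer such that $M=m+10$ is a power of two and $m\ge1/\iota$ (hard updates) or $m\ge5\sqrt H$ (soft updates). Put $k=\lfloor s/4\rfloor$. Under the hypotheses of Theorem 1 or Theorem 2, $m/D$ is bounded by a constant depending only on $\iota$, and

$$
1/\iota\le m\le\iota H,\qquad M\le s/16,\qquad k\ge s/5 .
$$

The construction has a scale $b\in(0,1/H]$. Set

$$
\beta=b/H,\qquad \Gamma=10^{-4}Hb,\qquad \rho=\Gamma/(4m).
$$

Let $\omega=e^{2\pi\mathrm i/m}$, and let $\omega_1(l),\omega_2(l)$ be the real and imaginary parts of $\omega^l$.

Split the $d$ coordinates into block $0$, of size $M$, and blocks $1$ and $2$, whose sizes differ by at most one. Write $w=(w^0,w^1,w^2)$. For $j=1,2$, let $\sigma^j$ be the indicator vector of $k$ coordinates of block $j$. These are the *hidden features*. Finally, fix a list $\xi_1,\dots,\xi_U\in[-1,1]$.

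The actions are $a=\pm1$. With $j\in\{1,2\}$ and $\varsigma=\pm1$, the states are:

- cycle states $l\in\mathbb Z_m$, absorbing states $\mathsf{hi}$ and $\mathsf{lo}$, and four traps $\mathsf t_{j,\varsigma}$;
- relay states $(j,\varsigma,\xi)$, one for each $j$, $\varsigma$ and entry $\xi$ of the list;
- logging states, described below, which no transition enters.

Define $M$ base distributions $\mu_i$. They are the point masses at the $m+6$ states of the first kind, and the four uniform distributions $\mu_{j,\varsigma}$ on the relay states $(j,\varsigma,\cdot)$. Let $\mathbf e_i$ be the corresponding unit vectors of $\mathbb R^M$.

### A.2 Features, transitions and rewards

Let $\Theta$ be an $M\times M$ Hadamard matrix. It plays the role of the cosine transform in the lower bound of Hao et al. Each state–action pair is assigned vectors $p\in\mathbb R^M$, $z^1$ and $z^2$, and we set

$$
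\phi=\big(\tfrac12\Theta p,\ z^1,\ z^2\big),\qquad
P(\cdot|x,a)=\sum_ip_i\mu_i-\frac1{4k}\sum_{j=1}^2\langle z^j,\sigma^j\rangle(\mu_{j,+}-\mu_{j,-}). \tag{2}
$$

Since $\Theta$ is invertible, $P$ is linear in $M+2k\le s$ of the features.

Define probability vectors $q_{j,\varsigma}=\frac1m\sum_l(1+\varsigma\omega_j(l))\mathbf e_l$. The table gives $p$ and a base reward $r_0$.

| State and action | $p$ | $r_0$ |
|---|---|---|
| cycle state $l$ | $\mathbf e_{l-1}+\frac14\sum_j\omega_j(l-1)(\mathbf e_{j,+}-\mathbf e_{j,-})$ | $1/2$ |
| $\mathsf{hi}$ | $\mathbf e_{\mathsf{hi}}$ | $5/8$ |
| $\mathsf{lo}$ | $\mathbf e_{\mathsf{lo}}$ | $3/8$ |
| $\mathsf t_{j,\varsigma}$, $a=1$ ("stay") | $\mathbf e_{\mathsf t_{j,\varsigma}}$ | $1/2-\rho$ |
| $\mathsf t_{j,\varsigma}$, $a=-1$ ("exit") | $q_{j,\varsigma}$ | $1/2$ |
| $(j,\varsigma,\xi)$, action $a$ | $\frac12q_{j,a}+\frac14(\mathbf e_{\mathsf{hi}}+\mathbf e_{\mathsf{lo}})+\frac18(\xi+\varsigma a\beta)(\mathbf e_{\mathsf{hi}}-\mathbf e_{\mathsf{lo}})$ | $1/2$ |

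At cycle state $l$ we take $z^j=\omega_j(l-1)\sigma^j$. The relay terms in (2) then cancel, so $l$ moves deterministically to $l-1$. In the other rows $z^1=z^2=0$ and $p$ is a probability vector.

Let $h(l)=-Hb\,\omega_1(l)/32$ on the cycle and $h=0$ elsewhere. We also regard $h$ as a vector in $\mathbb R^M$. The reward is

$$
r(x,a)=r_0(x,a)+h(x)-\gamma p^\top h\in[1/4,3/4].
$$

This is potential-based shaping (Ng et al., 1999). Its purpose is to start the wave from $w_0=0$.

Each datum starts at a logging state, where the two actions are identical and $r=1/2$. The logging state is drawn as follows.

- **Type 0**, with probability $1/2$. Here $p=\mathbf e_i$ for a uniform $i\in[M]$, and $z^1=z^2=0$.
- **Type $j\in\{1,2\}$**, with probability $1/4$ each. Here $p=\frac12(\mathbf e_{j,+}+\mathbf e_{j,-})$, the entries of $z^j$ are independent and uniform on $\{\pm2\sqrt\kappa\}$, and $z^{3-j}=0$.

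From a type $j$ state, the next state is drawn from $\mu_{j,\varsigma}$ with probability

$$
\tfrac12-\varsigma\langle z^j,\sigma^j\rangle/(4k)\in[1/4,3/4]. \tag{3}
$$

Hence $P$ is a transition kernel. Also $\|p\|_1\le2$ everywhere, so $\|\phi\|_\infty\le1$.

The covariance is block diagonal. Blocks $1$ and $2$ equal $\kappa I$, and type $0$ alone contributes $I/8$ to block $0$. Thus $\Sigma\succeq\kappa I$ with equality along a coordinate vector, and $C_{\min}(\Sigma,s)=\kappa$. Moreover,

$$
\|v\|_\Sigma^2\ge\frac1{2M}\big\|\tfrac12\Theta^\top v^0\big\|_2^2+\kappa\|v^1\|_2^2+\kappa\|v^2\|_2^2 . \tag{4}
$$

### A.3 Coordinates for the iterates

For a weight vector $w$, let $u=\frac12\Theta^\top w^0-h\in\mathbb R^M$ and $R_j=\langle\sigma^j,w^j\rangle$. At every non-logging state,

$$
Q_w(x,a)=h(x)+r_0(x,a)+\gamma p^\top u+\gamma\,\mathbf 1\{x\in\mathbb Z_m\}\sum_j\omega_j(x-1)R_j . \tag{5}
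$$

We use the following affine functions of $w$:

$$
\bar u=\frac1m\sum_lu_l,\qquad Z=X_1+\mathrm iX_2=\frac1m\sum_l\omega^lu_l,\qquad G=u_{\mathsf{hi}}-u_{\mathsf{lo}},\qquad g=\frac{\beta G}4,
$$

$$
E_j=u_{j,+}-u_{j,-},\qquad E=E_1+\mathrm iE_2,\qquad y^{j,\varsigma}=u_{\mathsf t_{j,\varsigma}}-\bar u .
$$

Since $q_{j,\varsigma}^\top u=\bar u+\varsigma X_j$, maximizing over the two actions at a relay state gives

$$
V_w(j,\varsigma,\xi)=\tfrac12+\gamma\Big[\tfrac12\bar u+\tfrac14(u_{\mathsf{hi}}+u_{\mathsf{lo}})+\tfrac18\xi G+\tfrac12|X_j+\varsigma g|\Big]. \tag{6}
$$

For every $w$, changing $\varsigma$ changes this value by at most $\gamma\beta|G|/4$.

## B Blind fits sustain an oscillation

Call $w$ *regular* if $u+h\in[0,H]^M$ and, for $j=1,2$, $|E_j|\le b$ and $|R_j|\le\iota b$. Call a fit $\hat w$ to a target $Y$ *blind* if

$$
|u_i(\hat w)+h_i-\mu_i(Y)|\le\iota b\ \text{ for all }i,\qquad |R_j(\hat w)|\le\iota b\ \text{ for }j=1,2 .
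$$

A blind fit is nearly correct on block $0$ and nearly ignores the hidden features.

**Lemma 1.** Let $\iota$ be a sufficiently small absolute constant, and let $s\Delta\le\iota b$. Consider a run in which $\hat w_t$ is blind whenever $w_{t-1}$ is regular. Then every output $w$ satisfies

$$
\mathrm{Loss}(w)\ge H\rho=\frac{H^2b}{4\cdot10^4\,m}.
$$

**Proof.** Here $O(\cdot)$ hides absolute constants that do not depend on $\iota$. We repeatedly use the following fact. If $x_t\ge(1-\alpha_t)x_{t-1}+\alpha_tv$ for all $t>t_0$, then

$$
x_t\ge v-e^{-(\tau_t-\tau_{t_0})}|x_{t_0}-v| . \tag{7}
$$

**Step 1: All iterates are regular.** Let $w$ be regular and $Y=\Pi V_{[w]}$. At a non-logging pair, $\phi^\top w$ is a convex combination of the entries of $u+h$, plus $O(b)$. Since $r\in[1/4,3/4]$ and $\gamma H=H-1$,

$$
\tfrac14-O(b)\le Q_w\le H-\tfrac14+O(b).
$$

These pairs have at most $s$ nonzero features, so rounding changes $Q_w$ by at most $\iota b$. Clipping is therefore inactive, and $|Y-V_w|\le\iota b$ at non-logging states. Since $|G|\le H$, equation (6) gives

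$$
|\mu_{j,+}(Y)-\mu_{j,-}(Y)|\le b/4+2\iota b. \tag{8}
$$

It follows that a blind fit to $Y$ is regular. The regular vectors form a convex set containing $0$. By induction, every iterate is regular and every fit is blind.

**Step 2: Recursions.** Write $x_t\Leftarrow f$ to mean $x_t=(1-\alpha_t)x_{t-1}+\alpha_t(f+O(\iota b))$, where $f$ is evaluated at $w_{t-1}$. By Step 1 and (5), $u_{i,t}\Leftarrow\mu_i(\max_a(r_0+\gamma p^\top u))$. We have $\sum_l\omega_j(l)=0$, $\frac1m\sum_l\omega^l\omega_1(l)=\frac12$ and $\frac1m\sum_l\omega^l\omega_2(l)=\frac{\mathrm i}2$. Hence

$$
\bar u_t\Leftarrow\tfrac12+\gamma\bar u,\qquad G_t\Leftarrow\tfrac14+\gamma G,\qquad Z_t\Leftarrow\gamma\omega(Z+E/8), \tag{9}
$$

$$
E_{j,t}\Leftarrow\tfrac\gamma2\big(|X_j+g|-|X_j-g|\big),\qquad y_t^{j,\varsigma}\Leftarrow\max\big(\gamma y^{j,\varsigma}-\rho,\ \gamma\varsigma X_j\big). \tag{10}
$$

Initially $Z_0=Hb/64$, and $\bar u,G,E,y$ are zero.

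The recursion for $G$ reads $G_t=(1-\alpha_t/H)G_{t-1}+\alpha_tv_t$ with $v_t\in[1/5,1/3]$. Therefore

$$
\frac b{20}\big(1-e^{-\tau_t/H}\big)\le g_t\le\frac b{12}.
$$

In particular $0\le g_t\le\Gamma$, and $g_t\ge b/32$ once $\tau_t\ge H$.

**Step 3: The wave persists.** We show by induction that $|Z_t|\ge\Gamma$ for all $t$. This holds at $t=0$. Suppose that it holds at all times $i<t$. For these times define

$$
\zeta_i=Z_i/|Z_i|,\qquad W_i=\mathrm{Re}(\bar\zeta_iE_i).
$$

Thus $W_i$ is the component of the feedback in the direction of the wave.

We have $|1-\gamma\omega|=O(\iota)$ and $b/\Gamma=O(\iota)$. So (9) gives, for $1\le i<t$,

$$
|\zeta_i-\zeta_{i-1}|\le2|Z_i-Z_{i-1}|/|Z_{i-1}|=O(\iota\alpha_i).
$$

For $0\le g\le|Z|$ we have $\min(|X_j|,g)\ge g|X_j|/|Z|$, and hence

$$
\sum_j\frac{X_j}{|Z|}\cdot\frac{|X_j+g|-|X_j-g|}2=\sum_j\frac{|X_j|\min(|X_j|,g)}{|Z|}\ge g .
$$

Combining the last two displays with (10) and $|E_i|\le2b$ yields

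$$
W_i\ge(1-\alpha_i)W_{i-1}+\alpha_i\big(g_{i-1}-O(\iota b)\big).
$$

By (7), $W_i\ge-O(\iota b)$ for all $i<t$. Applying (7) from the first index with $\tau\ge H$ also gives $W_i\ge b/40$ whenever $\tau_i\ge2H-1$.

Now put $\Omega_i=1-\alpha_i+\alpha_i\gamma\omega$, so that

$$
Z_i=\Omega_iZ_{i-1}+\alpha_i\big(E_{i-1}/8+O(\iota b)\big).
$$

We claim that $|\Omega_i|\ge1-2\alpha_i/H$. For hard updates, $|\Omega_i|=\gamma$. For soft updates, $\mathrm{Re}\,\Omega_i\ge1-\alpha_i(1/H+2\pi^2/m^2)$ and $m^2\ge25H$. This proves the claim.

Project $Z_i$ on the unit vector $\zeta_{i-1}\Omega_i/|\Omega_i|$, which is within $O(\iota)$ of $\zeta_{i-1}$. For $1\le i\le t$ this gives

$$
|Z_i|\ge(1-2\alpha_i/H)|Z_{i-1}|+\alpha_i\big(W_{i-1}/8-O(\iota b)\big). \tag{11}
$$

If $\tau_t\le2H$, iterating (11) gives $|Z_t|\ge e^{-5}Hb/64-O(\iota Hb)$. This is at least $\Gamma$ for small $\iota$, because $e^{-5}/64>1.05\cdot10^{-4}$.

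If $\tau_t>2H$, the last bracket of (11) at $i=t$ is at least $b/400\ge2\Gamma/H$. Again $|Z_t|\ge\Gamma$, which completes the induction.

**Step 4: The traps are overvalued.** Let $\ell_t^{1,\varsigma}$ and $\ell_t^{2,\varsigma}$ be $\varsigma$ times the real and imaginary parts of $\omega^{-1}Z_t$. By (9),

$$
\ell^{j,\varsigma}_t=(1-\alpha_t)\ell^{j,\varsigma}_{t-1}+\alpha_t\big(\gamma\varsigma X_{j,t-1}+O(b)\big).
$$

Subtract this from the recursion for $y$ in (10), bounding the maximum below by its second argument. Since $|y_0-\ell_0|\le Hb$, (7) gives

$$
y_t^{j,\varsigma}\ge\ell_t^{j,\varsigma}-O(b)\qquad\text{whenever }\tau_t\ge H/2 . \tag{12}
$$

By Step 3,

$$
\max_{j,\varsigma}\big(\ell_t^{j,\varsigma}-\varsigma X_{j,t}\big)\ge\frac{|\omega^{-1}-1|\,|Z_t|}{\sqrt2}\ge\frac{4\Gamma}m=16\rho .
$$

Note that $b=O(\iota\rho)$ and $\sum_{j,\varsigma}\varsigma X_j=0$. At any time with $\tau\ge H/2$ we therefore have

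$$
\sum_{j,\varsigma}\max\big(\gamma y^{j,\varsigma}-\rho,\ \gamma\varsigma X_j\big)=\sum_{j,\varsigma}\big(\gamma(y^{j,\varsigma}-\varsigma X_j)-\rho\big)_+\ge15\rho-O(\iota\rho).
$$

Let $S=\sum_{j,\varsigma}y^{j,\varsigma}$. By (10), $S_t\ge(1-\alpha_t)S_{t-1}+14\alpha_t\rho$ whenever $\tau_{t-1}\ge H/2$. At the first index with $\tau\ge H/2$, summing (12) gives $S\ge-O(b)$. Hence $S_t\ge13\rho$ whenever $\tau_t\ge H$.

**Step 5: The loss.** Since $S$ is affine in $w$, every output has $S\ge13\rho$. By (5),

$$
\sum_{j,\varsigma}\big[Q_w(\mathsf t_{j,\varsigma},\text{stay})-Q_w(\mathsf t_{j,\varsigma},\text{exit})\big]=\gamma S-4\rho>0 .
$$

So the greedy policy stays at some trap forever, and its value there is $H(1/2-\rho)$. Exiting leads to the cycle and has value $H/2$, because the shaping terms telescope. The loss is at least $H\rho$. ∎

## C Proof of Theorem 1: Lasso fitted Q-iteration

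Take $b=s\lambda/(4\kappa)$, the one-element list $\xi_1=0$, and any $\sigma^1,\sigma^2$. Then $b\le1/H$ and $\lambda\le b/(2s)$. By Lemma 1, it suffices to show that the Lasso fit is blind for every batch and every regular $w$.

**Step 1: Concentration.** Let $\varsigma_i^j$ be the sign of the relay state reached by datum $i$ if that datum has type $j$, and $0$ otherwise. By (3), $\mathbb E[\varsigma_i^j\phi_i]$ equals $-\kappa\sigma^j/(2k)$ on block $j$ and vanishes elsewhere. Entries of block $0$ are bounded by $1$, and all other entries by $2\sqrt\kappa$.

Let $\hat\Sigma$ be the empirical covariance of a batch. By Hoeffding's inequality and the condition on $n$, the following hold for all batches with probability at least $1-\delta$.

- The entries of $\hat\Sigma_{00}-\Sigma_{00}$ are at most $1/s$ in absolute value. Hence $\hat\Sigma_{00}\succeq I/16$.
- The entries of $\hat\Sigma_{10}$ and $\hat\Sigma_{20}$ are at most $2\kappa/s$ in absolute value.
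- The entries of $\frac1n\sum_i\varsigma_i^j\phi_i$ are at most $1/s$ in absolute value on block $0$, and at most $\kappa/(2k)+2\kappa/s\le9\kappa/(2s)$ on block $j$. On block $3-j$ they vanish.

This event does not depend on $w$.

**Step 2: The fit on block 0.** Let $w$ be regular. Then $Y=V_w$ at non-logging states, so $E_j^Y:=\mu_{j,+}(Y)-\mu_{j,-}(Y)$ satisfies $|E^Y_j|\le b/4$ by (6).

Let $w^\circ$ agree with $w^Y$ on block $0$ and vanish elsewhere. All base distributions are now point masses, so

$$
Y(x_i')-\phi_i^\top w^\circ=\tfrac12\sum_j\varsigma_i^jE_j^Y .
$$

Let $\tilde w$ minimize the Lasso objective over vectors supported on block $0$. Its optimality condition gives

$$
\|\hat\Sigma_{00}(\tilde w-w^\circ)^0\|_\infty\le\frac b{4s}+\frac\lambda2\le\frac b{2s}.
$$

Therefore $\|\tilde w-w^\circ\|_1\le8Mb/s$.

**Step 3: No other feature enters.** For a coordinate $l$ in block $1$ or $2$,

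$$
\Big|\frac1n\sum_i\phi_{i,l}\big(Y(x_i')-\phi_i^\top\tilde w\big)\Big|\le\frac b8\cdot\frac{9\kappa}{2s}+\frac{2\kappa}s\cdot\frac{8Mb}s=\Big(\frac9{64}+\frac{4M}s\Big)\lambda<\frac\lambda2 .
$$

So $\tilde w$ solves the full Lasso problem. All solutions have the same fitted values, and the strict inequality forces them to vanish outside block $0$. Since $\hat\Sigma_{00}\succ0$, the solution is unique.

We conclude that $R_j(\tilde w)=0$ and $|u_i(\tilde w)+h_i-\mu_i(Y)|\le4Mb/s$. The latter is at most $\iota b$ because $s\ge CD$. Thus the fit is blind. ∎

## D Proof of Theorem 2: arbitrary regression routines

Take $b=\epsilon/25$ and $\varrho=\iota/(26A)$. The hypotheses give $b\le1/H$, $s\Delta\le\iota b$, $H\le N$ and $s\ge A^2D/c$.

In each of blocks $1$ and $2$, fix $k$ disjoint groups of $B=\lfloor(d-M)/(2k)\rfloor\ge d/s$ coordinates. Draw $\sigma^1,\sigma^2$ by choosing one uniform coordinate from each group, independently. In Steps 1–3, replace the finite list of values $\xi$ by the density $f(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. Step 4 restores a finite state space.

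By (5), the target at non-logging states depends on $w$ and $\sigma$ only through the *summary* $\vartheta=(w^0,R_1,R_2)$ of the rounded vector $[w]$. In Steps 1 and 2 we fix a numerical value of $\vartheta$, a routine with its batch, and $j\in\{1,2\}$. The routine's input then depends on $\sigma$ only through (3).

**Step 1: A target carries little information.** We may give the routine unclipped responses, since it can clip them itself. Consider a type $j$ datum, and let $\nu=\langle z^j,\sigma^j\rangle/k\in[-1,1]$.

If $G=0$, then by (6) its response does not depend on $\nu$. Otherwise, after an affine change of variable, the response has density

$$
f_\nu=\big(\tfrac12-\tfrac\nu4\big)f_++\big(\tfrac12+\tfrac\nu4\big)f_-,
$$

where $f_+$ and $f_-$ are translates of $f$ at distance at most $2\beta$.

Since $\int((\sqrt f)')^2=\pi^2/4$, we have $\int(\sqrt{f_+}-\sqrt{f_-})^2\le\pi^2\beta^2$. For $|\nu'|\le1$ we have $f_{\nu'}\ge(f_++f_-)/4$. Therefore

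$$
\chi^2(f_\nu\,\|\,f_{\nu'})\le\frac{(\nu-\nu')^2}4\int\frac{(f_+-f_-)^2}{f_++f_-}\le5\beta^2(\nu-\nu')^2 .
$$

Let $k_0=\lceil\varrho^2k/4\rceil$, and let $\mathcal G$ be a set of $k_0$ groups in block $j$. Define a reference law for the data by setting $\sigma^j$ to zero on $\mathcal G$ in (3), while keeping $\vartheta$ fixed. Then $\mathbb E(\nu-\nu')^2=4\kappa k_0/k^2$, and type $j$ has probability $1/4$. So, for every $\sigma$, the likelihood ratio of the batch has second moment under the reference law at most

$$
\exp\big(5n\kappa\beta^2k_0/k^2\big)\le B^{k_0/4}. \tag{13}
$$

Here we used $\beta^2=s^2\log(d/s)/(625\kappa n)$ and $s\le5k$.

**Step 2: The fit is nearly orthogonal to the hidden features.** Let $v$ be block $j$ of the routine's output, and let

$$
\mathcal L=\big\{l:|v_l|>\varrho\|v\|_2/(2\sqrt k)\big\},\qquad\text{so that}\quad|\mathcal L|\le4k/\varrho^2 .
$$

Say that a group is *hit* if its hidden coordinate lies in $\mathcal L$.

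Under the reference law, the hidden coordinates in $\mathcal G$ are independent of $\mathcal L$. By the inequality of arithmetic and geometric means, all groups of $\mathcal G$ are then hit with probability at most

$$
\Big(\frac{4k}{\varrho^2k_0B}\Big)^{k_0}\le\Big(\frac{16}{\varrho^4B}\Big)^{k_0}.
$$

Apply Cauchy–Schwarz with (13), and sum over the $\binom k{k_0}\le(4e/\varrho^2)^{k_0}$ choices of $\mathcal G$. Under the true law,

$$
\mathbb P(\text{at least }k_0\text{ groups are hit})\le\big(16e\,\varrho^{-4}B^{-3/8}\big)^{k_0}\le B^{-k_0/8},
$$

where the last step uses $B\ge CA^{16}$.

If fewer than $k_0$ groups are hit, then splitting the hidden coordinates according to membership in $\mathcal L$ gives

$$
|\langle\sigma^j,v\rangle|\le\sqrt{k_0-1}\,\|v\|_2+k\cdot\frac{\varrho\|v\|_2}{2\sqrt k}\le\varrho\sqrt k\,\|v\|_2 . \tag{14}
$$

**Step 3: A union bound over targets.** A regular $w$ has $\|w^0\|_\infty\le2H$, because $w^0=\frac2M\Theta(u+h)$. The summary of $[w]$ therefore lies in the fixed set $(\Delta\mathbb Z\cap[-3H,3H])^{M+2}$.

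Let $\mathcal E$ be the event that (14) holds for every summary in this set, every routine and both values of $j$. By Step 2 and (1),

$$
\mathbb P(\mathcal E^c)\le2J\,(7H/\Delta)^{M+2}B^{-\varrho^2k/32}\le\tfrac12\exp\big(-cs\log(d/s)/A^2\big).
$$

Since $\mathcal E$ is uniform over targets and routines, it applies to reused data and to any rule for choosing $j_t$ and $\alpha_t$.

**Step 4: A finite instance.** Draw $\xi_1,\dots,\xi_U$ independently from $f$. Two data use the same list index with probability at most $N^2/U$. Hence the joint law of $\sigma$, the logged features and the next-state labels is within $N^2/U$ in total variation of the law used above.

The event $\mathcal E$ depends only on these variables and the routines' seeds. Take $U$ large and average over $\sigma$ and the list. For some fixed choice of both, $\mathcal E$ has the probability claimed in the theorem. This is our instance.

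**Step 5: Accurate fits are blind.** Assume that $\mathcal E$ holds, that the run is $A$-accurate, and that $w_{t-1}$ is regular. Write $Y=Y_{t-1}$. Accuracy says that

$$
\|\hat w_t-w^Y\|_\Sigma\le25Ab\sqrt{\kappa/s}.
$$

By (2), $u_i(w^Y)+h_i=\mu_i(Y)$. So (4) and $s\ge A^2D/c$ give

$$
|u_i(\hat w_t)+h_i-\mu_i(Y)|\le25Ab\sqrt{2M\kappa/s}\le\iota b .
$$

Block $j$ of $w^Y$ equals $-(\mu_{j,+}(Y)-\mu_{j,-}(Y))\sigma^j/(4k)$. By (8), its norm is at most $b/\sqrt k$. Using (4) again,

$$
\|\hat w_t^j\|_2\le\frac b{\sqrt k}+\frac{25Ab}{\sqrt s}\le\frac{26Ab}{\sqrt k}.
$$

Now (14) gives $|R_j(\hat w_t)|\le26A\varrho b=\iota b$. Thus $\hat w_t$ is blind, and Lemma 1 yields $\mathrm{Loss}(w)\ge cH^2\epsilon/D$ for every output. ∎

## E Proof of Theorem 3: upper bounds

**Step 1: The design.** Let $|S|\le2s$. Applying Assumption 2 with the $s$ largest coordinates of a vector supported on $S$ gives $\Sigma_{SS}\succeq(\kappa/2)I$. Hence $\phi_S^\top\Sigma_{SS}^{-1}\phi_S\le4s/\kappa$.

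The matrix Chernoff bound (Tropp, 2012) then shows that $\hat\Sigma_{SS}\succeq\Sigma_{SS}/2$, except with probability at most $2s\exp(-n\kappa/(32s))$. Since $\theta\le1$, this holds for all such $S$ and all batches with probability at least $1-\delta/2$. On this event, every $2s$-sparse $v$ satisfies

$$
\|v\|_\Sigma\le\sqrt2\,\|v\|_{\hat\Sigma},\qquad \|v\|_1\le\sqrt{2s}\,\|v\|_2\le\sqrt{8s/\kappa}\,\|v\|_{\hat\Sigma}. \tag{15}
$$

**Step 2: A uniform regression bound.** Every fit is an $s$-sparse least squares fit to responses in $[0,H]$. Thus $\|\hat w_t\|_{\hat\Sigma}\le H$, and (15) gives $\|\hat w_t\|_\infty\le2H/\sqrt\kappa\le N$.

Since $\alpha_t\ge1/2$, coordinates of $w_t$ outside the supports of the last $O(\Lambda)$ fits are smaller than $\Delta/2$ and round to zero. So $[w_t]$ lies in a fixed set of $O(s\Lambda)$-sparse grid vectors, whose logarithmic cardinality is $O(s\Lambda^2)$. Let $\mathcal F$ consist of the corresponding targets and their pairwise differences.

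Condition on the pairs $(x_i,a_i)$. For $Y\in\mathcal F$, the noises $Y(x_i')-PY(x_i,a_i)$ are independent, centered and bounded by $2\|Y\|_\infty$. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere in the span of any $2s$ design columns. With probability at least $1-\delta/2$, the projection of the noise vector on that span has norm $O(\sqrt s\,\Lambda\|Y\|_\infty)$, simultaneously for all $Y\in\mathcal F$, all column sets and all batches.

For both routines, the fit $\hat w$ to $Y$ has empirical loss at most that of $w^Y$. Expanding this inequality gives

$$
\|\hat w-w^Y\|_{\hat\Sigma}=O\big(\Lambda\|Y\|_\infty\sqrt{s/n}\big).
$$

By (15), the runs are $O(\Lambda)$-accurate, and

$$
\|\phi^\top\hat w-PY\|_\infty\le\theta\|Y\|_\infty\qquad\text{for all }Y\in\mathcal F. \tag{16}
$$

**Step 3: From residual to loss.** Let $\mathcal TQ=r+\gamma P\,\Pi\max_aQ$. This is a $\gamma$-contraction with fixed point $Q^*$. We claim that

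$$
\mathrm{Loss}(w)\le2H\|Q_w-\mathcal TQ_w\|_\infty . \tag{17}
$$

Let $\varepsilon$ denote the residual on the right, and let $Y=\Pi V_w$. Then $V_w$ is within $\varepsilon$ of both the optimal Bellman backup of $Y$ and its backup under $\pi_w$. Both backups lie in $[0,H]$, so $Y$ is also within $\varepsilon$ of them. By contraction, $Y$ is within $H\varepsilon$ of both $v^*$ and $v^{\pi_w}$. This proves (17).

Write $Q_t=Q_{w_t}$ and $\eta=2H\theta$. Rounding changes $Q_w$ by at most $d\Delta/2$, so (16) gives $\|Q_{\hat w_t}-\mathcal TQ_{t-1}\|_\infty\le\eta$. Consequently,

$$
\|Q_t-Q^*\|_\infty\le He^{-t/(2H)}+H\eta\le2H\eta\qquad\text{for }t\ge T/2 . \tag{18}
$$

**Step 4: The three cases.**

(a) By (18), the residual of $Q_T$ is at most $4H\eta$. Apply (17).

(b) We use the following special case of Theorem 1.1 of Bravo et al. (2019). Let $\mathcal T$ be nonexpansive on a Banach space, and let $x_{i+1}=\frac12x_i+\frac12(\mathcal Tx_i+e_{i+1})$. If $\|e_i\|\le\eta$ and $\|\mathcal Tx_i-x_0\|\le R$ for all $i$, then for $i\ge1$,

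$$
\|x_i-\mathcal Tx_i\|=O\big(R/\sqrt i+\eta\sqrt i\big).
$$

Take $x_0=Q_{T-\lceil H\rceil}$ and $i=\lceil H\rceil$. By (18) we may take $R=4H\eta$. The residual of $Q_T$ is then $O(\sqrt H\,\eta)$, and (17) gives the result.

(c) Least squares on a fixed support and a fixed batch is linear in the target. Applying (16) to $Y_t-Y_{t-1}$ gives

$$
\|Q_{t+1}-Q_t\|_\infty\le\gamma(1+\theta)\big(\|Q_t-Q_{t-1}\|_\infty+d\Delta\big).
$$

Since $\gamma(1+\theta)\le1-1/(2H)$, running one further iteration gives

$$
\|Q_{T+1}-Q_T\|_\infty\le2He^{-T/(2H)}+2Hd\Delta\le\eta .
$$

The residual of $Q_T$ is therefore at most $2\eta$, and (17) gives $\mathrm{Loss}(w_T)\le8H^2\theta$. ∎
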